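\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\textnormal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pnec}{p_{\textnormal{nec}}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\QED}{\hfill$\blacksquare$\par\medskip}

\title{The Critical Loss Probability and Data Rate Limitations\\
for Stabilization of Uncertain Autoregressive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study autoregressive plants of any order with time-varying interval coefficients, controlled over a finite rate channel with independent, acknowledged losses. The worst-case output must tend to zero in mean square, and all deterministic causal encoders and controllers are allowed. We determine the exact loss probability $p_c$ below which some finite rate suffices. It is the stability threshold of one linear loop, and it is given by an eigenvalue test when the nominal impulse response is nonnegative or alternating. For a given rate we obtain a necessary and sufficient condition as a limit of finite horizon problems, with converging two-sided bounds when the first coefficient is uncertain. If the impulse response is as above and the uncertainty radii are positive with sum below $1/2$, the minimum rate is $\log_2\log_2(1/(p_c-p))+O(1)$ as $p\uparrow p_c$. In general it is $O(\log(1/(p_c-p)))$, and a second order plant attains this order.
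\end{abstract}

\section{Introduction}
When a feedback loop is closed over a network, stabilization requires a certain quality of communication. For known linear plants, the unstable poles determine the minimum data rate \cite{Nair2004,Tatikonda2004} and the largest tolerable loss probability \cite{Gupta2007}. The two constraints are treated together in \cite{Minero2009,You2010}.

Less is known for uncertain plants. Sufficient rates appear in \cite{Phat2004,Martins2006,Kostina2018} for several models of uncertainty. The closest work is that of Okano and Ishii on autoregressive plants with interval coefficients. In \cite{OI12} they gave a necessary condition and a sufficient condition on the rate and the loss probability, which agree for scalar plants. They later introduced nonuniform quantizers, Markovian losses and uncertain input gains \cite{OI14a,OI14b,OI17}.

Two restrictions remain in these results. First, they concern a particular architecture, in which each output sample is quantized separately and predicted by interval arithmetic. Second, they are not tight for order $n\ge2$. The necessary conditions of \cite{OI12,OI14a} involve only the last coefficient of the plant, and \cite{OI17} gives only a sufficient condition for general order.

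This paper removes both restrictions for the plant and channel of \cite{OI12}. Stability refers to the mean square of the worst-case output. The results are as follows.

First, we find the exact critical loss probability $p_c$ for every order, over all deterministic causal schemes (Theorems \ref{th,nec} and \ref{th,suf}). The key step is that, for each loss pattern, no controller does better than one explicit linear law. In the numerical example of \cite{OI12}, the necessary condition given there requires the product of the poles to be below $4.42$ in magnitude. The true limit is about $15.2$.

Second, we give a necessary and sufficient condition for each fixed rate (Theorem \ref{th,rate}). It is a limit rather than a closed formula. When the first coefficient is uncertain, it comes with computable upper and lower bounds that converge.

Third, we study the minimum rate as $p\uparrow p_c$ (Theorem \ref{th,asym}). We determine it up to an additive constant for plants with a nonnegative or alternating impulse response and positive uncertainty radii of sum below $1/2$. We also exhibit a second order plant for which the number of bits grows exponentially faster.

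Section \ref{formulation} states the problem. Sections \ref{necessary} and \ref{sufficient} prove the necessary and the sufficient condition on the loss probability. Section \ref{rate} deals with the data rate, and Section \ref{conclusion} concludes.

\section{Problem Formulation}\label{formulation}
The plant is
\begin{align}
 y_t=\sum_{i=1}^n(a_i^*+\delta_{i,t})y_{t-i}+u_{t-1},\quad |\delta_{i,t}|\le\epsilon_i,\quad t\ge1,\label{AR}
\end{align}
where the perturbations $\delta_{i,t}$ are unknown and may vary freely in time. Thus the uncertain term $\Delta_t:=\sum_i\delta_{i,t}y_{t-i}$ can be any number with $|\Delta_t|\le\sum_i\epsilon_i|y_{t-i}|$. The state is $x_k:=[y_k\ \cdots\ y_{k-n+1}]^T$, and $|x_0|\le1$, where $|\cdot|$ is the maximum norm. Put
\[
 \epsilon:=\sum_{i=1}^n\epsilon_i,\qquad \alpha:=\sum_{i=1}^n(|a_i^*|+\epsilon_i).
\]
The nominal impulse response is given by $h_0=1$, $h_t=0$ for $t<0$, and $h_t=\sum_ia_i^*h_{t-i}$ for $t\geq1$. We assume throughout that $\epsilon>0$ and that the nominal plant has a pole of modulus greater than one. Hence $\limsup|h_t|^{1/t}>1$ and $\alpha>1$. The other poles may be stable.

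At each time $k\ge0$ the encoder sends one of $N$ symbols, denoted by $s_k$, so the data rate is $R=\log_2N$. The symbol is received if $\gamma_k=1$ and lost if $\gamma_k=0$. The $\gamma_k$ are i.i.d.\ with loss probability $p$. The symbol $s_k$ is any function of $y_{1-n},\dots,y_k$ and the acknowledgements $\gamma_0,\dots,\gamma_{k-1}$. The input $u_k$ is any function of $\gamma_0,\dots,\gamma_k$ and the symbols received up to time $k$. We call such a pair a \emph{scheme}.

For a given scheme and loss pattern, let $X_k$ be the supremum of $|x_k|$ over all initial states and perturbations. It is a function of $\gamma_0,\dots,\gamma_{k-1}$. For a function $X$ of the losses, write $\|X\|:=(\E X^2)^{1/2}$.

\begin{definition}\label{def,mss}
The system is mean square stable (MSS) if $\|X_k\|\to0$. The smallest rate at which some scheme achieves this is denoted by $R^*(p)$, with $R^*(p)=\infty$ if there is none.
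\end{definition}

\begin{remark}
The supremum is inside the expectation. The definition in \cite{OI12} is worded for fixed parameter sequences, but the necessity proof there takes the worst case for each loss pattern. The later paper \cite[Definition 1]{OI17} takes a supremum inside the expectation explicitly. Our sufficient conditions hold under both readings. Our necessary conditions are claimed for Definition \ref{def,mss} only.
\end{remark}

We use the convention $\sgn0=1$.

\section{Necessary Condition}\label{necessary}
We first introduce the linear loop that determines the limitation. Set $\gamma_j=0$ for $j<0$. For $s\le t$, let $\chi_{s,t}=1$ if $\gamma_j=0$ for all $s\le j<t$, and $\chi_{s,t}=0$ otherwise. Cutting the time axis just after each reception divides it into \emph{segments}, and $\chi_{s,t}=1$ means that $s$ and $t$ lie in the same segment. The plant can be written as
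\begin{gather}
 y_t=\sum_{i=1}^nc_{t-i,t}\,y_{t-i}+v_t,\qquad c_{t-i,t}:=\delta_{i,t}+a_i^*\chi_{t-i,t},\label{split}\\
 v_t:=u_{t-1}+\sum_{i=1}^na_i^*(1-\chi_{t-i,t})y_{t-i}.\notag
\end{gather}

Call a controller \emph{informed} if $u_k$ is a function of $\gamma_0,\dots,\gamma_k$ and the exact outputs up to the last reception time $\tau\le k$. Every scheme defines an informed controller. For such a controller and a fixed loss pattern, $v_t$ depends only on the outputs in the segments before that of $t$. The \emph{ideal law} is the informed controller with $v_t\equiv0$. It gives the \emph{ideal loop}
\begin{align}
 z_t=\sum_{i=1}^n(\delta_{i,t}+a_i^*\chi_{t-i,t})z_{t-i}.\label{ideal}
\end{align}

Let $\phi(s,t)$ be the solution of (\ref{ideal}) at time $t$ when $z_s=1$ and $z_j=0$ for $j<s$. It is the sum, over increasing paths from $s$ to $t$ with steps of length at most $n$, of the products of the coefficients $c$ along the path. If $z$ solves (\ref{ideal}) from the same initial state as $y$, then
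\begin{align}
 y_t=z_t+\sum_{s=1}^t\phi(s,t)v_s.\label{voc}
\end{align}
Define
\begin{gather*}
 Z(s,t):=\max_\delta|\phi(s,t)|,\qquad w_T:=\|Z(0,T)\|,\\
 \rho(p):=\limsup_{T\to\infty}w_T^{1/T},\qquad p_c:=\inf\{p\in[0,1]:\rho(p)\ge1\}.
\end{gather*}
For $0\le s\le t$, the variable $Z(s,t)$ depends only on $\gamma_s,\dots,\gamma_{t-1}$ and has the law of $Z(0,t-s)$. Finally, let $M_T$ be the value of $X_T$ under the ideal law, and $W_T:=\|M_T\|$.

\begin{theorem}\label{th,nec}
If the system is MSS for some scheme and some $N$, then $\rho(p)<1$, which is equivalent to $p<p_c$. We have $p_c<1$, and $p_c>0$ if and only if $\epsilon_1+\dots+\epsilon_n<1$. Moreover, for all $T\ge1$ and all $i$,
\begin{align}
 (\epsilon_iw_T)^{1/(T+i)}\le\rho(p)\le W_T^{1/T}.\label{sandwich}
\end{align}
\end{theorem}

Both bounds in (\ref{sandwich}) are finite computations, since the maxima are attained at $\delta_{i,t}=\pm\epsilon_i$. The upper bound tends to $\rho(p)$, and for $\epsilon_i>0$ the supremum of the lower bounds is $\rho(p)$.

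\begin{remark}
For its architecture, \cite[Theorem 1]{OI12} requires $\epsilon_n<1$ and
\[
 p<\pnec:=\frac{1-\epsilon_n^2}{(|a_n^*|+\epsilon_n)^2-\epsilon_n^2}.
\]
If $n=1$, then $\rho(p)^2=(1-p)\epsilon^2+p(|a_1^*|+\epsilon)^2$, so $p_c=\pnec$ for $\epsilon<1$. For $n\ge2$, the condition $p<\pnec$ is neither necessary nor sufficient for $R^*(p)<\infty$. Section \ref{sufficient} gives an example with $p_c>\pnec$, while $\epsilon_n<1\le\epsilon$ gives $p_c=0<\pnec$. The condition $\epsilon<1$ itself is the classical stability criterion for (\ref{ideal}) without losses \cite{Bauer1993}.
\end{remark}

The proof rests on the following comparison.

\begin{lemma}\label{lem,sign}
Fix an informed controller, a loss pattern and a time $T\geq1$. Let $z$ solve (\ref{ideal}) for some $\delta$ and $x_0$. Then there are admissible perturbations and an initial state $\pm x_0$ for which $|y_T|\ge|z_T|$. In particular, $X_T\ge M_T$.
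\end{lemma}

{\it Proof:~}
Give each segment $I$ a sign $\xi_I$, and write $\xi_t=\xi_I$ for $t\in I$. Start the plant from $\xi_0x_0$ and use the admissible perturbations $\xi_t\xi_{t-i}\delta_{i,t}$. Since $\chi_{s,t}\xi_s\xi_t=\chi_{s,t}$, the sequence $\xi_ty_t$ solves (\ref{split}) with the original $\delta$, the initial state $x_0$ and the input $\xi_tv_t$. By (\ref{voc}),
\[
 \xi_Ty_T=z_T+\sum_I\xi_I\sum_{t\in I\cap[1,T]}\phi(t,T)v_t,
\]
where $\phi$ does not depend on the signs. The inner sum for $I$ depends only on outputs in earlier segments, and hence only on the signs of earlier segments. We can therefore choose the signs in chronological order so that every term is zero or has the sign of $z_T$.
\QED

\begin{lemma}\label{lem,mult}
\begin{enumerate}
\item[(a)] $Z(r,t)\ge\epsilon_iZ(r,s)Z(s+i,t)$ whenever $r\le s$ and $s+i\le t$.
\item[(b)] $Z(0,T)\le M_T\le\alpha\sum_{s=1}^n\sum_{j=0}^{n-1}Z(s,T-j)$ for $T\ge n$.
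\item[(c)] $M_T$ is nonincreasing in each $\gamma_k$, and $M_{T+S}\le M_TM_S'$, where $M_S'$ is $M_S$ evaluated at $\gamma_T,\gamma_{T+1},\dots$.
\end{enumerate}
\end{lemma}

{\it Proof:~}
(a) The function $\phi(r,t)$ is affine in $\delta_{i,s+i}$ with slope $\phi(r,s)\phi(s+i,t)$. The two factors involve perturbations at times $\le s$ and $>s+i$, respectively, so they can be maximized separately. Then one of the choices $\delta_{i,s+i}=\pm\epsilon_i$ gives the bound.

(b) For the first inequality, take $x_0=[1\ 0\ \cdots\ 0]^T$. For the second, note that the initial state acts on (\ref{ideal}) as an input of size at most $\alpha$ at the times $1,\dots,n$.

(c) An informed controller may ignore some receptions and apply the ideal law for the resulting pattern. It may also follow the ideal law and restart it at time $T$, treating $x_T$ as an initial state. Apply Lemma \ref{lem,sign} to these two controllers.
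\QED

{\it Proof of Theorem \ref{th,nec}:~}
By Lemma \ref{lem,mult}(c) and independence, $W_{T+S}\le W_TW_S$. By Fekete's lemma and part (b),
\[
 \rho(p)=\lim_TW_T^{1/T}=\inf_TW_T^{1/T}.
\]
Part (a) gives $w_{j(T+i)}\ge(\epsilon_iw_T)^j$ for all $j$, and (\ref{sandwich}) follows. If the system is MSS, then $W_T\le\|X_T\|\to0$ by Lemma \ref{lem,sign}, so $\rho(p)<1$.

Each $W_T$ is continuous in $p$, and nondecreasing by part (c). Thus the set $\{p:\rho(p)<1\}$ is relatively open and downward closed. It does not contain $1$, since $\rho(1)\ge\limsup|h_t|^{1/t}>1$. Hence it equals $[0,p_c)$. Comparing the probabilities of each loss pattern gives
\begin{align}
 \rho(p')^2\le(p'/p)\rho(p)^2\quad\text{for }0<p<p'\le1.\label{lip}
\end{align}
Taking $p'=1$ shows that $p_c<1$. Finally, for $p=0$ the sequence $Z(0,t)$ is the impulse response of $z_t=\sum_i\epsilon_iz_{t-i}$. It decays exponentially if and only if $\epsilon<1$.
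\QED

The theorem also holds for the smaller initial set of \cite{OI12}, where $y_k=0$ for $k<0$. Indeed, Lemma \ref{lem,sign} then gives $w_T\to0$, and Lemma \ref{lem,mult}(b) gives $W_T\to0$.

\section{Sufficient Condition}\label{sufficient}
We now show that the bound of Theorem \ref{th,nec} is attained with finitely many symbols. Each packet describes the whole current state, so that one reception makes up for earlier losses. This idea is used for known plants in \cite{Gupta2007}.

\begin{theorem}\label{th,suf}
Let $p<p_c$, and let $q$ be an integer such that
\begin{align}
 q>\frac{n^2\alpha}{(1-\rho(p))\max_i\epsilon_i}.\label{q}
\end{align}
Then some scheme with $N=q^n$ makes the system MSS. Consequently, $R^*(p)<\infty$ if and only if $p<p_c$.
\end{theorem}

{\it Proof:~}
We define the scheme recursively. The number $X_k$ is determined by the scheme before time $k$ and by $\gamma_0,\dots,\gamma_{k-1}$, so both sides know it. The encoder divides $[-X_k,X_k]^n$ into $q^n$ equal cubes and sends the index of one that contains $x_k$. The controller applies
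\begin{align}
 u_{t-1}=-\sum_{i=1}^na_i^*(1-\chi_{t-i,t})\hat y_{t-i},\label{law}
\end{align}
where the estimates $\hat y$ are the coordinates of the center of the last cube received, say at time $\tau$. Only the indices $t-n\le t-i\le\tau$ contribute to (\ref{law}), and they all belong to $x_\tau$.

Hence $v_t=0$ if there is no reception in $[t-n,t-1]$, and $|v_t|\le\alpha X_\tau/q$ otherwise. With $X_j:=0$ for $j<0$, (\ref{voc}) yields
\[
 X_k\le M_k+\frac\alpha q\sum_{l=0}^{n-1}\sum_{s=1}^{k-l}Z(s,k-l)\sum_{j=1}^nX_{s-j}.
\]
Here $Z(s,k-l)$ and $X_{s-j}$ are independent. Taking norms and summing over $k\le K$, we obtain
\[
 \sum_{k\le K}\|X_k\|\le\sum_{k\ge0}W_k+\frac{n^2\alpha}q\Big(\sum_{T\ge0}w_T\Big)\sum_{k\le K}\|X_k\|.
\]
The series $\sum W_k$ converges. By (\ref{sandwich}), which also holds on the left for $T=0$, we have $\sum w_T\le1/((1-\rho(p))\max_i\epsilon_i)$. So (\ref{q}) implies $\sum_k\|X_k\|<\infty$.
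\QED

For a large class of plants the maximizing perturbation is constant, and $\rho(p)$ is given by an eigenvalue. We say that the plant is of \emph{positive type} if $h_t\ge0$ for all $t$, or $(-1)^th_t\ge0$ for all $t$. The substitution $y_t\mapsto(-1)^ty_t$ turns the second case into the first without changing $\rho$ or $R^*$. We always assume that it has been made. The class contains all plants with $a_1^*,\dots,a_n^*\ge0$, all plants whose nominal poles are real and of one sign, and all second order plants with real nominal poles.

Let $S$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. Let $B:=[1\ 0\ \cdots\ 0]^T$, $\mathbf a:=[a_1^*\ \cdots\ a_n^*]$ and $\mathbf e:=[\epsilon_1\ \cdots\ \epsilon_n]$, and define
\begin{gather*}
 H_\gamma:=\begin{bmatrix}S+B\mathbf e&(1-\gamma)B\mathbf a\\B\mathbf e&(1-\gamma)(S+B\mathbf a)\end{bmatrix},\\
 F:=p\,H_0\otimes H_0+(1-p)H_1\otimes H_1.
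\end{gather*}

\begin{proposition}\label{prop,pos}
For a plant of positive type, $Z(s,t)$ is the value of $\phi(s,t)$ at $\delta_{i,\cdot}\equiv\epsilon_i$, and $\rho(p)^2$ is the spectral radius of $F$.
\end{proposition}

{\it Proof:~}
Solving the nominal part of (\ref{ideal}) within the segment of $t$ gives
\[
 \phi(s,t)=\chi_{s,t}h_{t-s}+\sum_{r=s+1}^t\chi_{r,t}h_{t-r}\sum_i\delta_{i,r}\phi(s,r-i).
\]
Since $h\ge0$, the first claim follows by induction on $t$.

For this perturbation, let $\zeta_k$ stack the $n$ values $z_{k-j}$ and the $n$ values $\chi_{k-j,k}z_{k-j}$, $0\le j<n$. Then $\zeta_{k+1}=H_{\gamma_k}\zeta_k$. The matrix $F$ propagates $\E[\zeta_k\otimes\zeta_k]$, so its spectral radius is the largest growth rate of $\E|\zeta_k|^2$ over all $\zeta_0$ \cite[Chapter 3]{Costa2005}. The choice $\zeta_0=[B^T\ B^T]^T$ shows that this rate is at least $\rho(p)^2$. Any $\zeta_0$ acts as a bounded input at the times $1,\dots,n$, as in Lemma \ref{lem,mult}(b), so the rate is at most $\rho(p)^2$.
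\QED

As an illustration, take the example of \cite{OI12}, with $n=2$, $a_1^*=1$ and $\epsilon_1=\epsilon_2=p=0.05$, and let $a_2^*>0$. The condition $p<\pnec$ requires $a_2^*<4.42$. To evaluate our condition, put $\lambda=pa_2^*$ and look for stationary second moments of the ideal loop with $\E z_k^2=1$. The moments $m_1=\E[z_kz_{k-1}]$ and $m_2=\E[(1-\gamma_{k-1})z_kz_{k-1}]$ must satisfy
\begin{gather*}
 m_1=0.1+0.05m_1+\lambda m_2,\qquad m_2=0.0525+0.0025m_1+\lambda m_2,\\
 1=0.06+0.005\lambda+\lambda^2+0.01m_1+2.1\lambda m_2.
\end{gather*}
The solution with $\lambda,m_1,m_2>0$ has $\lambda\approx0.76$. Thus a finite rate suffices up to $a_2^*\approx15.2$, and no scheme works beyond that value.

\section{Limitation on the Data Rate}\label{rate}
\subsection{A given data rate}
We introduce an auxiliary problem. The channel is used from time $0$ as before, but $y_0,\dots,y_{n-1}$ are arbitrary numbers in $[-1,1]$, revealed to the encoder one at a time. The plant equation (\ref{AR}) holds for $t\ge n$. For $T\ge n$, let $V_T$ be the infimum of $\|X_T\|$ in this problem over all schemes with $N$ symbols.

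\begin{theorem}\label{th,rate}
The limit $\rho_N(p):=\lim_TV_T^{1/T}$ exists. Some scheme with $N$ symbols makes the system MSS if and only if $\rho_N(p)<1$. If $0<\epsilon_1\le1$, then for every $T\ge n$,
\begin{align}
 (\kappa_0V_T)^{1/(T+1)}\le\rho_N(p)\le(\alpha^{n-1}V_T)^{1/T},\qquad
 \kappa_0:=\frac{\epsilon_1^{2n-1}}{2^{n+1}(1+\alpha)}.\label{two}
\end{align}
The upper bound holds without the assumption on $\epsilon_1$.
\end{theorem}

\begin{remark}
Since $\epsilon_1^T\le V_T\le\alpha^T$, the bounds (\ref{two}) locate $\log\rho_N(p)$ to within $O(1/T)$, uniformly in $N$ and $p$. For rational data, $V_T$ can be computed to any accuracy. Indeed, $V_T<\lambda$ says that there are a finite table of inputs and numbers $r(\gamma_0,\dots,\gamma_{T-1})\geq0$ with $\|r\|<\lambda$ such that
\[
 \forall y_0\,\exists s_0\,\forall\gamma_0\,\forall y_1\,\exists s_1\,\forall\gamma_1\cdots\forall y_T:\quad|x_T|\le r,
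\]
where the outputs range over their admissible values. This first order sentence over the reals is decidable \cite{Tarski1951}. So, for $0<\epsilon_1\le1$, stabilizability at a given rate can be decided whenever $\rho_N(p)\ne1$. We make no claim of efficiency.
\end{remark}

{\it Proof of Theorem \ref{th,rate}:~}
Suppose that both sides know a bound $r$ on $|x_k|$. If the input is zero for $n-1$ steps, then $y_k,\dots,y_{k+n-1}$ are bounded by $\alpha^{n-1}r$. So a scaled scheme for the auxiliary problem can be started at time $k$. This gives $V_{T+S}\le\alpha^{n-1}V_TV_S$. Fekete's lemma then shows that the limit exists and equals the infimum of the upper bounds in (\ref{two}).

If $\rho_N(p)<1$, take $T$ and an auxiliary scheme with $\alpha^{n-1}\|X_T\|<1$, and restart it every $T$ steps. Then $\|X_{jT}\|$ decays geometrically. Between restarts the state is bounded by a constant times the current bound, so the system is MSS. Conversely, a stabilizing scheme can be started at time $n-1$ in the auxiliary problem. This gives $V_T\to0$, and hence $\rho_N(p)<1$.

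For the lower bound, it suffices by Fekete's lemma to prove
\begin{align}
 V_{T+1+S}\ge\kappa_0V_TV_S\quad\text{for }T,S\ge n.\label{super}
\end{align}
The idea is that the uncertainty can generate a small copy of the auxiliary problem at time $T+1$.

Fix an auxiliary scheme and $\gamma_0,\dots,\gamma_T$. A suitable choice of $\delta_{1,t+1}$ gives $\sup|y_{t+1}|\ge\epsilon_1\sup|y_t|$, and this inequality also holds during the first $n$ steps. So we can fix a trajectory up to time $T$ with $r:=|y_T|\ge\epsilon_1^{n-1}X_T/2$. Put
\[
 r_j:=(\epsilon_1/2)^jr,\qquad b:=r_n/(1+\alpha)\ge\kappa_0X_T.
\]
Given outputs $\tilde y_0,\tilde y_1,\dots$ of a second auxiliary problem, we continue the trajectory as
\[
 y_{T+1+j}=\bar y_j+b\tilde y_j.
\]
For $j<0$ we set $\tilde y_j=0$ and $\bar y_j=y_{T+1+j}$. For $j\ge0$ the offsets are defined by
\[
 o_j:=u_{T+j}+\sum_ia_i^*\bar y_{j-i},\qquad
 \bar y_j:=\begin{cases}o_j+r_{j+1}\sgn o_j&\text{if }j<n,\\0&\text{if }j\ge n.\end{cases}
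\]

For $0\le j<n$, the uncertain term needed to produce $y_{T+1+j}$ is
\[
 r_{j+1}\sgn o_j+b\Big(\tilde y_j-\sum_ia_i^*\tilde y_{j-i}\Big).
\]
It is admissible, because $|y_{T+j}|\ge r_j-b$ and
\[
 r_{j+1}+b\Big(1+\sum_i|a_i^*|\Big)\le2r_{j+1}-\epsilon_1b=\epsilon_1(r_j-b).
\]
For these $j$ we also have $|y_{T+1+j}|\ge r_n-b\ge b$. Thus $|y_{T+1+j}|\ge b|\tilde y_j|$ for all $j\ge0$.

For $j\ge n$, let $\tilde y$ obey (\ref{AR}) with the input $\tilde u_{j-1}:=o_j/b$ and any admissible uncertain term $\tilde\Delta_j$. The uncertain term needed for $y$ is then $b\tilde\Delta_j$, which is admissible by the last inequality.

The numbers $o_j$ and $\bar y_j$ depend only on the losses and received symbols up to time $T+j$. The encoder at time $T+1+j$ and the controller at time $T+j$ can therefore compute them. So the given scheme induces a scheme with $N$ symbols for $\tilde y$, with losses $\gamma_{T+1},\gamma_{T+2},\dots$. It follows that
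\[
 \E[X_{T+1+S}^2\mid\gamma_0,\dots,\gamma_T]\ge b^2V_S^2\ge\kappa_0^2X_T^2V_S^2.
\]
Taking expectations proves (\ref{super}).
\QED

\subsection{The data rate near the critical loss probability}
In the next theorem, the implied constants depend on the plant but not on $p$.

\begin{theorem}\label{th,asym}
Assume $\epsilon<1$, and let $p\uparrow p_c$.
\begin{enumerate}
\item[(i)] For every plant, $R^*(p)=O\big(\log\frac1{p_c-p}\big)$.
\item[(ii)] If the plant is of positive type, $\epsilon_i>0$ for all $i$, and $\epsilon<1/2$, then
\[
 R^*(p)=\log_2\log_2\frac1{p_c-p}+O(1).
\]
\item[(iii)] For the second order plant with $a_1^*=\epsilon_1=1/2$, $a_2^*=-2$ and $\epsilon_2=0$, we have $R^*(p)=\Theta\big(\log\frac1{p_c-p}\big)$.
\end{enumerate}
\end{theorem}

For scalar plants and their class of quantizers, the behavior in (ii) can be read from \cite[Theorem 4]{OI17}. Part (ii) establishes it for every order and all schemes, and it covers the example of Section \ref{sufficient}. Part (iii) shows that it is not universal. The poles of that plant have modulus $\sqrt2$ for all parameter values, so it meets the assumptions of \cite{OI12}.

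We need two lemmas. Their proofs use the sprinkling and finite energy arguments of percolation theory \cite{Grimmett1999}. Given $m$, the $j$th \emph{block} is $(\gamma_{(j-1)m},\dots,\gamma_{jm-1})$.

\begin{lemma}\label{lem,margin}
If $\epsilon<1$, there is an integer $m$ such that, for all $p<p_c$,
\[
 \rho(p)^2\ge\frac p{p_c},\qquad 1-\rho(p)\ge\frac3{8m}(p_c-p)^m.
\]
\end{lemma}

{\it Proof:~}
By (\ref{lip}) with $p'=p_c$, we have $\rho(p_c)=1$ and the first inequality. By (\ref{sandwich}) and Lemma \ref{lem,mult}(b), $K:=\sup_{T\ge0}W_T(p_c)$ is finite, and $K\ge1$. Choose $m$ with $W_m(0)\le1/(2K)$.

Generate the losses as $\gamma_k=\max\{\gamma_k',\gamma_k''\}$, where $\gamma'$ has loss probability $p_c$, and $\gamma''$ is an independent i.i.d.\ sequence with success probability $s:=1-p/p_c$. Condition on $\gamma''$, and suppose that $j$ of its first $J$ blocks consist of ones. Apply Lemma \ref{lem,mult}(c) to these blocks and to the at most $j+1$ remaining stretches. The conditional norm of $M_{Jm}$ is at most $K^{j+1}(2K)^{-j}=K2^{-j}$. Hence $W_{Jm}^2\le K^2(1-3s^m/4)^J$, and $\rho(p)^{2m}\le1-3s^m/4$. The second inequality follows, since $s\ge p_c-p$.
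\QED

\begin{lemma}\label{lem,amp}
Let $\epsilon_1>0$ and $\epsilon<1$, and fix $m$. There is a constant $C$ with the following property. Let $p_c/2\le p<p_c$ and $\eta>0$. Suppose that a stabilizing scheme satisfies, for each $T=Jm$,
\begin{align}
 X_T\ge Z(0,T)\prod_{j=1}^J(1+\eta\mathbf1_{G_j}).\label{amp}
\end{align}
Here the event $G_j$ is determined by the blocks $j,\dots,J$, and for any values of the blocks $j+1,\dots,J$ it occurs for at least one value of block $j$. Then $\eta\le C(p_c-p)$.
\end{lemma}

{\it Proof:~}
Consider the block that starts at time $b$. Let $U$ be the maximum of $Z(0,s)Z(t,T)$ over $s,t\in[0,T]$ with $b-n<s\le b$ and $b+m\le t<b+m+n$. It does not depend on this block. Repeated use of Lemma \ref{lem,mult}(a) with $i=1$ gives the first inequality in
\[
 \epsilon_1^{m+2n}U\le Z(0,T)\le n^2\alpha^{m+2n}U.
\]
For the second, classify the paths in $\phi(0,T)$ by their last vertex $s\le b$ and their first vertex $t\ge b+m$. The paths from $s$ to $t$ have total absolute weight at most $\alpha^{t-s}$.

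Thus changing one block changes $Z(0,T)$ by at most a constant factor. Each value of a block has probability at least $\min\{p_c/2,1-p_c\}^m$. So there is $\kappa_1>0$, independent of $p$, $j$ and $T$, such that
\[
 \E[Z(0,T)^2\mathbf1_{G_j}\mid\text{other blocks}]\ge\kappa_1\E[Z(0,T)^2\mid\text{other blocks}].
\]
Apply this for $j=1,\dots,J$ in turn. At step $j$, the factors in (\ref{amp}) with a larger index do not depend on block $j$. We obtain $\|X_T\|^2\ge(1+\kappa_1\eta)^Jw_T^2$.

Since $w_{T+1}\ge\epsilon_1w_T$, the upper limit defining $\rho(p)$ is unchanged along multiples of $m$. Stability therefore forces $(1+\kappa_1\eta)\rho(p)^{2m}\le1$. By Lemma \ref{lem,margin}, $\kappa_1\eta\le(p_c/p)^m-1$, which proves the claim.
\QED

{\it Proof of Theorem \ref{th,asym}:~}
Part (i) and the upper bound in (iii) follow from Theorem \ref{th,suf} and Lemma \ref{lem,margin}. The rest is proved in three steps. Write $\emin:=\min_i\epsilon_i$.

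\medskip
{\bf Step 1: the upper bound in (ii).}
We use a quantizer that is finer near the boundary of its range, as in \cite{OI14a,OI17}. Ours acts on the whole state, with one resolution for all coordinates. Put
\[
 \kappa:=1-\rho(p),\qquad\mu:=\emin/2,\qquad\eta:=\mu^n/\alpha.
\]
The scheme ignores the packet at time $0$ and behaves as if $\gamma_0=1$ and the estimate $\hat x_0=0$ had been received. We compute $\chi$ accordingly. Set $\sigma_t:=1+1/\eta$ for $t\le0$, and for $t\geq1$ set
\[
 \sigma_t:=(1+\kappa)\sum_{s=1}^t\chi_{s,t}h_{t-s}\sum_i\epsilon_i\sigma_{s-i}.
\]
Both sides know $\sigma_t$ at time $t$. Define
\[
 D_t:=(1+\kappa)\sigma_t-|y_t|,\quad\Lambda_k:=\max_{0\le j<n}D_{k-j},\quad\bar\sigma_k:=\max_{0\le j<n}\sigma_{k-j}.
\]

As long as $|y_t|\le\sigma_t$ for $t\le k$, we have $\kappa\bar\sigma_k\le\Lambda_k\le(1+\kappa)\bar\sigma_k$. At time $k\geq1$ the encoder sends three items:
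\begin{itemize}
\item the integer $\ell\ge0$ such that $L/2<\Lambda_k\le L$, where $L:=2^{-\ell}(1+\kappa)\bar\sigma_k$;
\item the signs of the $n$ entries of $x_k$;
\item the values $D_k,\dots,D_{k-n+1}\in[0,L]$, each quantized uniformly with $\lceil1/\eta\rceil$ levels.
\end{itemize}
This requires
\begin{align}
 N\le(2\lceil1/\eta\rceil)^n\big(1+\log_2(1+1/\kappa)\big)\label{Nlog}
\end{align}
symbols, and it determines $x_k$ with error at most $\eta\Lambda_k$. The same error bound holds at $k=0$, since $\Lambda_0\ge1/\eta$. The controller applies (\ref{law}) with the last received estimate.

We show by induction on $t\geq1$ that
\[
 |v_t|\le\mu\Lambda_{t-1},\qquad\sigma_t-|y_t|\ge\mu\Lambda_{t-1}.
\]
The hypothesis for earlier times gives $|y_s|\le\sigma_s$ and $\Lambda_s\ge\mu\Lambda_{s-1}$ for $1\le s<t$. If $v_t\ne0$, the last reception time $\tau$ is at least $t-n$, and so
\[
 |v_t|\le\alpha\eta\Lambda_\tau=\mu^n\Lambda_\tau\le\mu\Lambda_{t-1}.
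\]
Next, $y_t=\sum_{s=1}^t\chi_{s,t}h_{t-s}(\Delta_s+v_s)$, and hence
\[
 \sigma_t-|y_t|\ge\sum_{s=1}^t\chi_{s,t}h_{t-s}\Big(\sum_i\epsilon_iD_{s-i}-|v_s|\Big).
\]
Each bracket is at least $2\mu\Lambda_{s-1}-\mu\Lambda_{s-1}\ge0$. Since $h\ge0$, we may keep only the term $s=t$, which completes the induction.

With $\kappa$ replaced by $0$, the sequence $\sigma_t$ would be a trajectory of the ideal loop with $\gamma_0=1$. Induction and Lemma \ref{lem,mult}(c) thus give
\[
 |y_t|\le\sigma_t\le(1+\kappa)^t(1+1/\eta)M_t.
\]
As $(1+\kappa)\rho(p)<1$, the system is MSS. The upper bound follows from (\ref{Nlog}) and Lemma \ref{lem,margin}.

\medskip
{\bf Step 2: the lower bound in (ii).}
Fix a stabilizing scheme with $N$ symbols, a time $T=Jm$ and a loss pattern; $m$ is chosen below. Put $g_s:=Z(s,T)$, so that $g_T=1$ and $g_s=0$ for $s>T$. By Proposition \ref{prop,pos} and Lemma \ref{lem,mult}(a),
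\begin{align}
 g_s=\sum_i(\epsilon_i+a_i^*\chi_{s,s+i})g_{s+i},\qquad g_s\ge\epsilon_1g_{s+1}\qquad(s<T).\label{adj}
\end{align}
Let $P_T:=|y_T|$. For a reception time $k<T$, let
\[
 P_k:=\sum_{s\le k<t\le s+n}\epsilon_{t-s}|y_s|g_t.
\]

Suppose that the trajectory is fixed up to such a time $k$, and let $I=(k,k']$ be the next segment, truncated at $T$. For $t\in I$ and a sign $\xi$, choose $\delta_{i,t}=\epsilon_i$ if $t-i\in I$, and $\delta_{i,t}=\xi\epsilon_i\sgn y_{t-i}$ otherwise. Then
\[
 \xi y_t=\sum_{i:\,t-i\le k}\epsilon_i|y_{t-i}|+\sum_{i:\,t-i\in I}(\epsilon_i+a_i^*)\xi y_{t-i}+\xi v_t.
\]
Multiply by $g_t$, sum over $I$, and use (\ref{adj}) and $|y_t|\ge\xi y_t$. For the better choice of $\xi$ we get
\begin{align}
 P_{k'}\ge P_k+\Big|\sum_{t\in I}g_tv_t\Big|.\label{pot}
\end{align}
The same computation with $x_0=[\xi\ 0\ \cdots\ 0]^T$ achieves $P_{k'}\ge g_0=Z(0,T)$ at the end $k'$ of the first segment.

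Put $\theta:=1/\epsilon-2>0$, and let $e$ be the last time in block $j$. Let $G_j$ be the event that this block contains three consecutive reception times $k-1$, $k$, $e$ with $k\le e-n$ and
\begin{align}
 \sum_ia_i^*g_{k+i}\ge(1+\theta)g_k.\label{good}
\end{align}
It is determined by the blocks $j,\dots,J$.

\emph{The event $G_j$ can always be realized.} Let $K:=(\alpha/\epsilon_1)^n$. Choose $L\ge n$ with $h_L>K$, and set $m:=L+2$. Fix the later blocks, and first let $e$ be the only reception in block $j$. By (\ref{adj}), $g_e>0$ and $g_s\le Kg_e$ for $e-n<s\le e$. Solving (\ref{adj}) backward within the segment gives
\[
 g_{e-L}=\sum_{t=e-L}^eh_{t-e+L}\sum_i\epsilon_ig_{t+i}\ge h_Lg_e>Kg_e.
\]
Let $k$ be the largest time in $[e-L,e-n]$ with $g_k>Kg_e$. Then
\[
 \sum_i(\epsilon_i+a_i^*)g_{k+i}=g_k\ge\max_{1\le i\le n}g_{k+i}\ge\frac1\epsilon\sum_i\epsilon_ig_{k+i}.
\]
Now change $\gamma_{k-1}$ and $\gamma_k$ to $1$. This leaves $g_{k+1},g_{k+2},\dots$ unchanged and makes $g_k=\sum_i\epsilon_ig_{k+i}$. So (\ref{good}) holds.

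\emph{On $G_j$ the value of $P$ can be increased.} Fix the trajectory up to time $k-1$, and let $r:=\sum_i\epsilon_i|y_{k-i}|$. From the definition of $P$ and (\ref{adj}),
\[
 P_k=P_{k-1}+g_k(|y_k|-r),\qquad P_{k-1}\le\emin^{-n}rg_k.
\]
For $d\in[0,1]$, the output $y_k=v_k+(1-d)r\sgn v_k$ is admissible and gives $P_k\ge P_{k-1}-drg_k$.

Let $\beta:=\theta/(4+2\theta)$. Among the $N+1$ values $1,\beta,\dots,\beta^N$ of $d$, two produce the same symbol $s_k$. Call them $d>d'$, so that $d\ge\beta^{N-1}$ and $d'\le\beta d$. They lead to the same inputs $u_k,\dots,u_{e-1}$. Hence the two values of $\sum_{t=k+1}^eg_tv_t$ differ by
\[
 r(d-d')\sum_ia_i^*g_{k+i}\ge(1+\theta)(d-d')rg_k.
\]
Apply (\ref{pot}) to both trajectories and average. For one of them,
\[
 P_e-P_{k-1}\ge\frac{rg_k}2\big((1+\theta)(d-d')-d-d'\big)\ge\frac{\theta d}4rg_k\ge\emin^n\beta^NP_{k-1}.
\]

We use this construction in every block where $G_j$ occurs, and (\ref{pot}) on all other segments. This proves (\ref{amp}) with $\eta=\emin^n\beta^N$. Lemma \ref{lem,amp} gives $\beta^N=O(p_c-p)$. So $N$ is at least a positive constant times $\log(1/(p_c-p))$, as required.

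\medskip
{\bf Step 3: the lower bound in (iii).}
Since $\epsilon_2=0$, the only nonzero coefficient in (\ref{ideal}) that crosses a reception time $k$ is $\delta_{1,k+1}$. Hence $Z(0,T)$ is a product over the segments, truncated at $T$. The first segment, ending at $k'$, contributes $Z(0,k')$. Each later segment $(k,k']$ contributes $\frac12Z(k+1,k')$.

These factors can be realized against any scheme. For the first segment this is Lemma \ref{lem,sign}. For the others it follows, by choosing the sign of $\delta_{1,k+1}$, from
\[
 y_{k'}=\phi(k+1,k')\delta_{1,k+1}y_k+\sum_{t=k+1}^{k'}\phi(t,k')v_t.
\]

Take $m=5$, and let $G_j$ be the event that block $j$ is $(\gamma_k,\dots,\gamma_{k+4})=(1,0,0,1,1)$. Then $Z(k+1,k+3)=2$, so the two segments covering $(k,k+4]$ contribute the factor $1/2$ together. With $r:=|y_k|/2$, we claim that
\begin{align}
 |y_{k+4}|\ge r\Big(1+\frac1{2N}\Big)\label{gain}
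\end{align}
can be achieved.

The first coefficient of the plant ranges over $[0,1]$. For any $\xi=\pm1$ and $b\in[0,1]$, we can therefore produce
\[
 y_{k+1}=v_{k+1}+\xi r,\quad y_{k+2}=by_{k+1}+v_{k+2},\quad y_{k+3}=-2y_{k+1}+v_{k+3}=f-2\xi r,
\]
where $f:=v_{k+3}-2v_{k+1}$ does not depend on $\xi$ or $b$. In the last step we can achieve
\[
 |y_{k+4}|=\tfrac12|y_{k+3}|+|v_{k+4}|,\qquad v_{k+4}=u_{k+3}+\tfrac12y_{k+3}-2y_{k+2}.
\]
The choice $\xi=-\sgn f$ gives $|y_{k+4}|\ge r+|f|/2$.

Alternatively, take $\xi=\sgn v_{k+1}$, so that $|y_{k+1}|\ge r$. Two of the values $b\in\{0,1/N,\dots,1\}$ produce the same symbol $s_{k+3}$, and thus the same $u_{k+3}$. Their values of $v_{k+4}$ differ by at least $2r/N$. One of them gives $|y_{k+4}|\ge r-|f|/2+r/N$.

The larger of these two lower bounds implies (\ref{gain}). So (\ref{amp}) holds with $\eta=1/(2N)$. By Lemma \ref{lem,amp}, $N\ge1/(2C(p_c-p))$, which completes the proof.
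\QED

\section{Conclusion}\label{conclusion}
For autoregressive plants of any order with time-varying interval coefficients, we have found the exact range of loss probabilities in which the worst-case output can be stabilized in mean square at a finite rate. The range is determined by a single linear loop and depends on all coefficients and their uncertainties. We have also characterized stabilizability at each fixed rate, and shown that the minimum rate can diverge doubly logarithmically or logarithmically at the threshold.

We have not obtained a closed formula for $R^*(p)$. Its exact order of growth remains open outside the cases of Theorem \ref{th,asym}(ii) and (iii). Uncertainty in the input gain, as in \cite{OI17}, is not covered, because it breaks the sign symmetry used in Lemma \ref{lem,sign}.

\end{document}
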